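# ORTHOGONAL PROJECTIONS AND THE GIBBS PHENOMENON IN TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobson and Vogel proved that discretizations of total variation denoising converge, assuming that the $L^2$ projections of the exact minimizer onto the discrete spaces converge in energy. This paper asks whether any choice of spaces meets that assumption for all bounded data. For the smoothed functional on a bounded convex domain of dimension $d\ge2$, the answer is no for finite dimensional spaces of Lipschitz functions whose projections are uniformly bounded on $BV$. No mesh, locality or translation invariance is assumed. Consequently, on such domains no orthonormal basis of bounded $BV$ functions has partial sums that converge strictly for every $BV$ function, as the Haar basis does on an interval. Without the uniform bound the answer is yes, and suitable spaces are constructed on a cube.

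**Key Words.** denoising, total variation, orthogonal projection, Gibbs phenomenon, strict convergence.

**AMS(MOS) subject classification.** 41A35, 42C10, 65N30

## 1. Introduction.

Let $z$ be a noisy image on a bounded convex domain $\Omega\subset\mathbb R^d$, $d\ge2$. Total variation denoising, which goes back to Rudin, Osher and Fatemi [17], replaces $z$ by the minimizer $u^*$ of

$$f(u)=\frac12\|u-z\|_2^2+\alpha J(u),\qquad J(u)=\int_\Omega\sqrt{|\nabla u|^2+\beta^2}\,dx+|D^su|(\Omega).\tag{1.1}$$

Here $\alpha>0$, $\beta\ge0$, and $Du=\nabla u\,dx+D^su$ is the Lebesgue decomposition of the derivative.

In computations $f$ is restricted to finite dimensional spaces $\mathcal U^N$. Let $P_N$ be the $L^2$ projection onto $\mathcal U^N$. In their analysis of the lagged diffusivity iteration, Dobson and Vogel [7, Theorem 2.2] showed that the discrete minimizers converge if

$$f(P_Nu^*)\to f(u^*).\tag{1.2}$$

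(Their condition (2.6) is written with a lower limit, but is applied along an arbitrary subsequence, which amounts to (1.2).) They verified it for finite elements and smooth $u^*$. Since the model is meant for images with edges, it is natural to ask whether *any* sequence of spaces satisfies (1.2) for all bounded data.

The familiar spaces run into one of two obstacles. Projections onto continuous functions tend to oscillate near a jump. This Gibbs phenomenon was studied for piecewise linear functions by Foster and Richards [9], for wavelets by Shim and Volkmer [18], for shift invariant schemes by Han [12], and on various meshes by Houston, Roggendorf and van der Zee [14]. Strichartz [20] measured it by arclength. Projections onto piecewise constants do not oscillate, but they create staircases. In one dimension a staircase costs no total variation. Hence Haar expansions of $BV$ functions converge *strictly*, that is, in $L^1$ and with convergence of the total variation. On a pixel grid this fails; see [16]. Bartels, Nochetto and Salgado [3] obtained a variation diminishing interpolant on Cartesian meshes, but for an anisotropic variation, and it is not an orthogonal projection.

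These results concern spaces with a prescribed structure. We know of none for arbitrary subspaces, which may mix many scales and couple distant parts of the image. We show that, for $\beta>0$, one of the two obstacles is present whenever the $P_N$ are uniformly bounded on $BV$, and that both can be avoided otherwise.

Section 2 reduces (1.2) to a statement about straight edges. Section 3 describes projections that do not oscillate at such edges. In Section 4 we show that uniformly bounded projections of this kind onto Lipschitz functions cannot also converge in $W^{1,1}$ on smooth functions (Theorem 4.3). Hence, for $\beta>0$, they violate (1.2) for some bounded $z$ (Theorem 4.4), and the Haar property has no analogue for $d\ge2$ (Corollary 4.5). In Section 5 we construct spaces on a cube for which (1.2) holds for all bounded data (Theorem 5.3).

## 2. Mathematical preliminaries.

Put $\|u\|_{BV}=\|u\|_1+|Du|(\Omega)$. We consider the following conditions.

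(**A.1**) Each $\mathcal U^N$ is a finite dimensional subspace of $W^{1,\infty}(\Omega)$. Thus $P_N$ is defined on $L^1(\Omega)$.

(**A.2**) *Stability:* $\|P_Nu\|_{BV}\le\Lambda\|u\|_{BV}$ for all $N$ and all $u\in BV(\Omega)$.

(**A.3**) $P_Ng\to g$ in $W^{1,1}(\Omega)$ for every $g\in C_c^\infty(\Omega)$.

Continuous finite elements on quasi-uniform meshes satisfy all three, by the $L^1$ bound of [8] and inverse estimates. Condition (A.3) excludes staircases. It implies $P_N\to I$ strongly in $L^2$, because $\|g-P_Ng\|_2^2=\langle g-P_Ng,g\rangle$. We measure oscillation by the *excess*

$$X_N(u)\stackrel{\rm def}{=}\int_\Omega|\nabla P_Nu-\nabla u|\,dx-|D^su|(\Omega).\tag{2.1}$$

If $P_Nu\to u$ in $L^1$, then $\liminf X_N(u)\ge0$ by lower semicontinuity.

We use the maximal theorem and the Mikhlin multiplier theorem, with their weak $L^1$ bounds [19], and three further results.

**(R)** (Reshetnyak [2, Theorem 2.39].) Let vector measures $\mu_N$ converge weakly* to $\mu$ on $\Omega$, with $|\mu_N|(\Omega)\to|\mu|(\Omega)$. Then $\int F(x,d\mu_N/d|\mu_N|)\,d|\mu_N|$ converges to the same integral for $\mu$, for every bounded continuous $F$.

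**(BP)** (Bonami and Poornima [4]; see [15, Theorem 1.2].) Let $d\ge2$, and let $T$ be a Fourier multiplier whose symbol is bounded and homogeneous of degree zero. If $|DT\psi|(\mathbb R^d)\le C\|\nabla\psi\|_1$ for all Schwartz $\psi$, then the symbol is constant. (The bound implies that the symbol is continuous off the origin and, by mollification, that $DT\psi\in L^1$.)

**(PD)** (Profile decomposition [10], [13].) A bounded sequence in $H^1(\mathbb R^d)$ has a subsequence of the form $g_N=\sum_{j\le l}g^j(\cdot-y_N^j)+r_N^l$, for every $l$. Here $|y_N^j-y_N^k|\to\infty$ for $j\ne k$, and $g^j$ is the weak limit of $g_N(\cdot+y_N^j)$. Moreover $\limsup_N\|r_N^l\|_2$ is bounded in $l$, and $\lim_l\limsup_N\|r_N^l\|_p=0$ for $2<p<2d/(d-2)$.

**LEMMA 2.1.** *Assume (A.1), and consider the property*

$$P_Nu\to u\ \text{ in }L^1(\Omega),\qquad J(P_Nu)\to J(u).\tag{2.2}$$

*If $\beta>0$ and $u\in BV$ satisfies (2.2), then $X_N(u)\to0$. If $\beta=0$ and every $u\in BV$ satisfies (2.2), then $X_N(u)\to0$ for every $u\in BV$.*

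*Proof.* It suffices to show that

$$\int_\Omega|\nabla P_Nu-b|\,dx\to|Du-b\,dx|(\Omega)\tag{2.3}$$

for $b\in C_c(\Omega;\mathbb R^d)$, and then let $b\to\nabla u$ in $L^1$. For $\beta>0$, apply (R) to the measures $(\nabla P_Nu,\beta)\,dx$ with $F(x,(v,t))=|v-tb(x)/\beta|$.

Let $\beta=0$ and $\Phi_N=(P_Nx_1,\dots,P_Nx_d)$. For each unit vector $\theta$, (R) shows that the part of $\nabla(\theta\cdot\Phi_N)$ orthogonal to $\theta$ tends to zero in $L^1$. Taking $\theta=e_k$ and $\theta=(e_k+e_l)/\sqrt2$, we see that the trace free part of $\nabla\Phi_N$ tends to zero in $L^1$.

For $\varphi\in C_c^\infty(\Omega)$ write $\nabla(\varphi(\Phi_N-x))=\lambda I+M$ with $M$ trace free. Then $\|M\|_1\to0$ and $(d-1)\Delta\lambda=\operatorname{div}\operatorname{div}M$. By the weak $L^1$ multiplier bound, $\lambda\to0$ in measure. Thus $\nabla P_Nx_k\to e_k$ in measure, and hence in $L^1$, since the norms converge.

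Now apply (2.2) and (R) to $u-b\cdot x$ with $b$ constant. This gives (2.3) for constant $b$, with any bounded continuous weight. Fine partitions of unity give it for $b\in C_c$. $\square$

Fix a ball $B_0$ and functions $a,\zeta\in C_c^\infty(\Omega)$ with values in $[0,1]$, such that $a=1$ near $\overline{B_0}$ and $\zeta=1$ near $\operatorname{supp}a$. For a unit vector $\theta$ let

$$H=H(\theta,s)=\{x:\theta\cdot x>s\}.$$

Our test images are the edges $a1_H$. Up to a $W^{1,1}$ term, they are denoised images.

**LEMMA 2.2.** *Let $\beta>0$. Every $g\in C_c^\infty(\Omega)$ minimizes (1.1) for some bounded $z$. For every $H$, so does $a1_H+g$ for some compactly supported $g\in W^{1,1}(\Omega)$.*

*Proof.* Let $u\in BV$ be bounded and put $p=\nabla u/\sqrt{|\nabla u|^2+\beta^2}$. Suppose that $p$ is continuous and compactly supported, $\operatorname{div}p$ is bounded, and $p\cdot D^su=|D^su|$. Then

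$$J(v)\ge\int_\Omega\Big(-v\operatorname{div}p+\beta\sqrt{1-|p|^2}\Big)dx,$$

with equality at $v=u$. So $u$ is the minimizer for $z=u-\alpha\operatorname{div}p$. This covers $u\in C_c^\infty$.

For an edge, take a smooth $\varrho\ge0$ that vanishes on $\operatorname{supp}a$ and is positive on the closure of $\{\zeta\ne1\}$. Put

$$r=\theta\cdot x-s,\quad\lambda=2\sqrt{|r|+\varrho^2},\quad\gamma=\operatorname{sgn}(r)(\lambda/2-\varrho),\quad u=a1_H+\zeta\gamma.$$

Then $\gamma$ is continuous, $|\gamma|\le\lambda/2$, and $\lambda\nabla\gamma=\theta-2\gamma\nabla\varrho$. In particular $\zeta\gamma\in W^{1,1}$. Where $\lambda>0$, $\nabla u$ is locally Lipschitz. Near $\{\lambda=0\}$ we have

$$p=\frac{Y}{\sqrt{|Y|^2+\beta^2\lambda^2}},\qquad Y=\theta-2\gamma\nabla\varrho+\lambda1_H\nabla a=\theta+O(\lambda).$$

Thus $p$ is continuous and equals $\theta$ on the jump set.

For $r\ne0$, the derivatives of $Y$ and $\lambda$ are $O(1)$ in directions orthogonal to $\theta$, and $O(1/\lambda)$ in the direction $\theta$. As a function of $(Y,\lambda)$, the component $\theta\cdot p$ has a maximum at $(\theta,0)$, so its gradient is $O(\lambda)$. Hence $\partial_\theta(\theta\cdot p)=O(1)$, and $\operatorname{div}p$ is bounded. By continuity of $p$, it has no singular part on $\{r=0\}$. $\square$

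## 3. Projections of straight edges.

Let $S$ be an open hemisphere of the unit sphere, and let $\Omega\subset\{|x|<R\}$. We write $dH$ for the measure $d\theta\,ds$ on $S\times(-R,R)$, together with a unit mass at one additional set $H=\mathbb R^d$. Until Theorem 4.3 we assume (A.1)–(A.3) and

(**A.4**) $X_N(a1_H)\to0$ for almost every $H$.

We shall derive a contradiction.

The index $N$ is often omitted. Constants $C$ may depend on $\Omega,\Lambda$, the cutoffs and fixed test functions, but not on $N$ or on a scale. We let $P$ act on functions on $\mathbb R^d$ by restricting, projecting and extending by zero. It is then an orthogonal projection of $L^2(\mathbb R^d)$. By (A.2) and the trace and Sobolev inequalities,

$$|DPu|(\mathbb R^d)\le C|Du|(\mathbb R^d),\qquad u\in BV(\mathbb R^d).\tag{3.1}$$

Put $v_H=\zeta P(a1_H)$. The first lemma says that $P$ spreads an edge by a nonnegative kernel.

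**LEMMA 3.1.** *One can write*

$$\nabla v_H=1_H\nabla a+\theta\,m+e,\qquad m\ge0,\qquad\int m(x,\theta,s)\,ds\le1,\tag{3.2}$$

*with $m=0$ for $H=\mathbb R^d$. For each $N$, $m$ and $e$ are bounded and vanish outside $\Omega$, and*

$$\iint\big(|e|+|s-\theta\cdot x|\,m\big)\,dx\,dH+\int|D(P(a1_H)-v_H)|(\mathbb R^d)\,dH\to0.\tag{3.3}$$

*Proof.* The case $H=\mathbb R^d$ follows from (A.3). Otherwise put $G=\nabla P(a1_H)-1_H\nabla a$ and $m_0=(\theta\cdot G)_+$ on $\Omega$. By (A.4), (R) applies to $G\,dx$, whose limit is $\theta a$ times surface measure on $\partial H$. Hence $G-\theta m_0$, $(s-\theta\cdot x)G$ and $(1-\zeta)G$ tend to zero in $L^1(\Omega)$. It follows that $(1-\zeta)P(a1_H)\to0$ in $W^{1,1}(\Omega)$. By (A.2) and dominated convergence, these limits may be integrated over $H$.

Next, $\int_{-R}^Ra1_H\,ds=a(x)(\theta\cdot x+R)$ is smooth. So (A.3) gives $\int G\,ds\to\theta a$, and $\int m_0\,ds\to a\le1$ in $L^1(\Omega\times S)$. Take $m=m_0/\max(1,\int m_0\,ds)$ and define $e$ by (3.2). $\square$

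Set $m=e=0$ for $|s|\ge R$. Let $\mathcal S_0$ be the space of functions $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Fourier inversion gives

$$\psi(y)=\int_S\psi_\theta(\theta\cdot y)\,d\theta,\qquad\psi_\theta(t)=(2\pi)^{-d}\int_{\mathbb R}\hat\psi(\tau\theta)|\tau|^{d-1}e^{i\tau t}\,d\tau.\tag{3.4}$$

The $\psi_\theta$ form a bounded set of Schwartz functions. If $\Psi(x)=h\psi((x-x_0)/h)$ with $h\le1$, it follows that

$$a\Psi=\int c(H)\,a1_H\,dH,\qquad|c|\le C.\tag{3.5}$$

Here $c(H(\theta,s))=\psi_\theta'((s-\theta\cdot x_0)/h)$, and $c(\mathbb R^d)$ is the constant of integration. Applying $\zeta P$ and (3.2),

$$\nabla(\zeta P(a\Psi))(x)=\int_S\!\int\theta\,\psi_\theta'\Big(\frac{s-\theta\cdot x_0}h\Big)m\,ds\,d\theta+O\Big(h+\int|e|\,dH\Big).\tag{3.6}$$

We now show that $m$ is nearly translation invariant at all scales at once. Let $\chi(\theta,t)$ and $\partial_t\chi$ be continuous with compact support in $\overline S\times\mathbb R$. Define

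$$[q]_h^\chi(x,\theta)=\int\chi\Big(\theta,\frac{s-\theta\cdot x}h\Big)q(x,\theta,s)\,ds,\qquad W_h^\chi(x)=\int_S[m]_h^\chi\,d\theta.$$

Let $\omega\perp\theta$, and write $\partial_\omega,\partial_\theta$ for directional derivatives in $x$. Taking the curl of (3.2) and integrating against $\chi$ gives

$$\partial_\omega[m]_h^\chi=\partial_\theta[\omega\cdot e]_h^\chi+h^{-1}[\omega\cdot e]_h^{\partial_t\chi}-\partial_\omega[\theta\cdot e]_h^\chi+\chi(\theta,0)\,\partial_\omega a.\tag{3.7}$$

The next proof adapts the velocity averaging argument of kinetic theory; see [6]. From now until Section 5, all scales are integer powers of two.

**LEMMA 3.2.** *If $\chi$ vanishes near $t=0$, then $\sum_h\|W_h^\chi-e^{h^2\Delta}W_h^\chi\|_2^2\to0$ as $N\to\infty$.*

*Proof.* Put $F=[m]_h^\chi$ and $\varepsilon(h,\theta)=\|[e]_h^\chi\|_1+\|[e]_h^{\partial_t\chi}\|_1$, with norms taken in $x$. For each $t$, only boundedly many $h$ put $t/h$ in the support of $\chi$. Hence

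$$|F|\le C,\qquad\sum_h\int_S\|F\|_1\,d\theta\le C,\qquad\sum_h\int_S\varepsilon(h,\theta)\,d\theta\to0.\tag{3.8}$$

Let the subscript $\perp$ denote the component orthogonal to $\theta$. Fix $\delta>0$ and a smooth cutoff $q_\theta(\xi)=q(|\xi_\perp|/(\delta|\xi|))$, where $q=1$ on $[0,1]$ and $q=0$ on $[2,\infty)$. Split $F-e^{h^2\Delta}F=F_1+F_2$ by multiplying its Fourier transform by $q_\theta$ and by $1-q_\theta$. Plancherel's theorem and the Cauchy–Schwarz inequality in $\theta$ give

$$\sum_h\Big\|\int_SF_1\,d\theta\Big\|_2^2\le C\delta^{d-1}\sum_h\int_S\|F\|_2^2\,d\theta\le C\delta^{d-1}.$$

By (3.7),

$$\hat F_2=(1-e^{-h^2|\xi|^2})(1-q_\theta)\frac{\xi_\perp}{|\xi_\perp|^2}\cdot\Big((\theta\cdot\xi)\widehat{[e_\perp]_h^\chi}-\frac ih\widehat{[e_\perp]_h^{\partial_t\chi}}-\xi_\perp\widehat{[\theta\cdot e]_h^\chi}\Big).$$

All three symbols satisfy Mikhlin's condition uniformly in $h$ and $\theta$. Thus $|\{|F_2|>\lambda\}|\le C_\delta\,\varepsilon(h,\theta)/\lambda$. Directly from its definition, $F_2$ also satisfies $\|F_2\|_3^3\le C_\delta\|F\|_3^3\le C_\delta\|F\|_1$. Integrating the smaller of the two resulting bounds on the distribution function,

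$$\|F_2\|_2^2\le C_\delta\,\varepsilon(h,\theta)^{1/2}\|F\|_1^{1/2}.$$

By (3.8), $\sum_h\int_S\|F_2\|_2^2\,d\theta\to0$. Let $N\to\infty$ and then $\delta\to0$. $\square$

It remains to remove an exceptional set. Choose functions $\chi_k$ as in Lemma 3.2 that are uniformly dense in $C_0(\overline S\times(\mathbb R\setminus\{0\}))$. Put

$$E=\int\big(|e|+|s-\theta\cdot x|m\big)dH+1_\Omega\sum_k2^{-k}\min\Big(1,\sup_h|W_h^{\chi_k}-e^{h^2\Delta}W_h^{\chi_k}|\Big).$$

Then $\|E\|_1\to0$. Let $\mathcal M$ be the uncentered maximal operator, $\epsilon_N=\|E\|_1^{1/2}+1/N$, and $O=\{\mathcal ME>\epsilon_N\}$. This set is open and $|O|\to0$. We use a linear variant of Lipschitz truncation [1]:

$$\rho(x)=\tfrac12\operatorname{dist}(x,\mathbb R^d\setminus O),\qquad\mathcal Gv(x)=\frac1{|B(0,1)|}\int_{|y|<1}v(x+\rho(x)y)\,dy.$$

The maps $x\mapsto x+\rho(x)y$ are injective, have Jacobian at least $1/2$, preserve $O$, and fix its complement. So $\mathcal G$ has norm at most $2$ on every $L^p$. For Lipschitz $v$ we have

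$$|\nabla\mathcal Gv|\le\tfrac32\mathcal G|\nabla v|,\qquad\|\nabla(v-\mathcal Gv)\|_1\le4\int_O|\nabla v|,\qquad\mathcal GE\le3^d\epsilon_N\ \text{ a.e.}\tag{3.9}$$

The last bound holds on $O$ because $B(x,3\rho(x))$ meets the complement of $O$.

Put $b_H=P(a1_H)-\mathcal Gv_H$. Since $\int|\nabla v_H|\,dH\le C+E$, (3.3) and (3.9) give $\int|Db_H|(\mathbb R^d)\,dH\to0$. By stability, the measures

$$\nu_1=(E+1_O)\,dx+\int|DPb_H|\,dH,\qquad\nu_2=\int|DP1_H|\,dH$$

have masses $o(1)$ and $O(1)$, respectively. The maximal theorem therefore provides points $x_N\in B_0$ with

$$\mathcal M\nu_1(x_N)\to0,\qquad\mathcal M\nu_2(x_N)\le C.\tag{3.10}$$

## 4. Failure of convergence for stable spaces.

We magnify $P_N$ about $x_N$. For a scale $h$ put

$$Zu(y)=h^{-1}u(x_N+hy),\qquad Q=Q_{N,h}=ZP_NZ^{-1}.$$

Each $Q$ is an orthogonal projection satisfying (3.1). A *blow-up* is a weak operator limit $T$ of the $Q$ along a subsequence, at scales $h=h(N)\to0$. It satisfies $0\le T\le I$ and (3.1). It need not be a projection, because $Q$ may move part of a function to infinity. We first identify $T$ and then estimate $T-T^2$.

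For $\psi\in\mathcal S_0$ write

$$\Psi=Z^{-1}\psi,\qquad V_N=Z(\zeta P(a\Psi)),\qquad\psi=\operatorname{div}\Theta,$$

with $\Theta$ a Schwartz field. Since $Z(a\Psi)\to\psi$ in $L^2\cap W^{1,1}$, we have $ZP(a\Psi)-Q\psi\to0$ in $L^2$. Also $V_N$ is bounded in $L^2\cap L^{d/(d-1)}$, and $\nabla V_N$ is bounded in $L^1$.

**LEMMA 4.1.** *Every blow-up $T$ is a Fourier multiplier with symbol*

$$\hat T(\tau\theta)=\int e^{i\tau t}\,\mu_\theta(dt),\qquad\theta\in S,\ \tau\in\mathbb R,\tag{4.1}$$

*where $\mu_\theta\ge0$ has mass at most one. Along a further subsequence, the kernels*

$$\tilde m(y,\theta,t)=h\,m(x,\theta,\theta\cdot x+ht),\qquad x=x_N+hy,$$

*converge weakly\* to $\mu_\theta(dt)\,d\theta\,dy$. The numbers $c_\infty(T)=\mu_\theta(\mathbb R)$ and $c_0(T)=\mu_\theta(\{0\})$ are the same for almost all $\theta$.*

*Proof.* Since $\int\tilde m\,dt\le1$, a subsequence converges to $\mu_{y,\theta}(dt)\,d\theta\,dy$, with masses at most one. By (3.6) and (3.10),

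$$\nabla T\psi(y)=\int_S\!\int\theta\,\psi_\theta'(\theta\cdot y+t)\,\mu_{y,\theta}(dt)\,d\theta.\tag{4.2}$$

By (3.10), the bounded function $W(y)=\iint\chi_k\,d\mu_{y,\theta}\,d\theta$ satisfies $W=e^\Delta W$. Then $W=e^{n\Delta}W$ for all $n$, so $W$ is constant. Hence $\mu_{y,\theta}$ is independent of $y$ on $\mathbb R\setminus\{0\}$. Passing to the limit in (3.7) with $\chi(\theta,0)=1$, and using $a=1$ near $x_N$, we find that the atom at zero has the form $c(\theta\cdot y,\theta)$.

We show that $c$ is independent of its first argument. Take $\hat\psi(\tau\theta)=\gamma(\theta)f_1(\tau)$ and $\hat\phi(\tau\theta)=\gamma(\theta)f_2(\tau)$, where $\gamma\in C_c^\infty(S)$ and $f_1,f_2\in C_c^\infty(0,\infty)$ are real, and $f_1,f_2$ have disjoint supports. The part of (4.2) with $t\ne0$ is a multiplier and contributes nothing to $\langle T\psi,\phi\rangle$. With $c_\gamma(t)=\int\gamma^2c(t,\theta)\,d\theta$, we get

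$$\langle T\psi,\phi\rangle=\langle\nabla T\psi,\nabla(-\Delta)^{-1}\phi\rangle=(2\pi)^{-d-1}\iint\hat c_\gamma(\sigma-\tau)\frac{\tau^d}{\sigma}f_1(\tau)f_2(\sigma)\,d\tau\,d\sigma$$

as a distributional pairing. Since $T=T^*$, the same formula holds with $\sigma^d/\tau$ in place of $\tau^d/\sigma$. These factors differ when $\sigma\ne\tau$, so $\hat c_\gamma$ is supported at zero. Being bounded, $c_\gamma$ is constant. The functions $\gamma^2$ span $C_c^\infty(S)$, so $\mu_{y,\theta}=\mu_\theta$, and (4.1) follows.

The multipliers $\hat T(2^{-k}\xi)$ converge weakly to $\mu_\theta(\mathbb R)$ as $k\to\infty$, and to $\mu_\theta(\{0\})$ as $k\to-\infty$. Both limits are homogeneous of degree zero and satisfy (3.1). They are constant by (BP). $\square$

We next choose the scale at which $P_N$ first differs from the identity. Fix $\psi_0\in\mathcal S_0$ with $\|\psi_0\|_2=1$, and let $0<\eta<1/2$. As $P_N\to I$ on $L^2(\Omega)$, there is $h_0\le1$ such that, for each fixed $h\le h_0$, we have $\langle Q_{N,h}\psi_0,\psi_0\rangle\ge1-\eta$ for large $N$. As $P_N$ has finite rank, this quantity tends to zero when $N$ is fixed and $h\to0$. Let $h_N$ be the largest scale $h\le h_0$ with

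$$\langle Q_{N,h}\psi_0,\psi_0\rangle<1-\eta.\tag{4.3}$$

Then $h_N\to0$. Let $\mathcal A$ be the set of blow-ups at scales with $h/h_N\to\infty$.

Multiplying the scales of a blow-up by $2^k$ changes its symbol to $\hat T(2^{-k}\xi)$. Letting $k$ tend slowly to $\pm\infty$ with $N$, we obtain two facts. If $T$ is a blow-up at scales $h\ge h_N$, then $c_\infty(T)I\in\mathcal A$. If $T\in\mathcal A$, then $c_0(T)I\in\mathcal A$. Define

$$w=\sup\{1-c:cI\in\mathcal A\}.$$

The maximality of $h_N$ gives $0\le w\le\eta$, and

$$\mu_\theta(\mathbb R\setminus\{0\})\le w\quad\text{for every }T\in\mathcal A.\tag{4.4}$$

**LEMMA 4.2.** *Let $T$ be a blow-up at scales $h\ge h_N$, and let $\kappa=1-c_\infty(T)$. For $\psi\in\mathcal S_0$ and $K\ge1$,*

$$\langle(T-T^2)\psi,\psi\rangle\le C_\psi\big(\kappa^2K^{d+2}+wK^{-2}\big),\tag{4.5}$$

*where $C_\psi$ is independent of $T$, $K$ and $\eta$.*

*Proof.* We pass to subsequences without comment.

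*Step 1. Decomposition into profiles.* Let $g_N=Z\mathcal G(\zeta P(a\Psi))$. It is bounded in $L^2$. By (3.6) and (3.9), $\nabla g_N$ is bounded in $L^1\cap L^\infty$. So $g_N$ is bounded in $H^1$. By (3.5),

$$ZP(a\Psi)=g_N+Z\int c(H)\,b_H\,dH.$$

Apply $Q$, which fixes the left side, and pair with $\psi=\operatorname{div}\Theta$. The last term contributes at most $C\mathcal M\nu_1(x_N)$. Hence

$$\langle T\psi,\psi\rangle=\lim\langle g_N,Q\psi\rangle.\tag{4.6}$$

For $|\tau|\le1$, the function $Z^{-1}e^{-i\tau\theta\cdot y}$ equals on $\Omega$ a constant plus an integral of the $1_{H(\theta,s)}$ over $s$, with coefficients bounded by one. The symmetry of $Q$ gives

$$\int_S|\widehat{Q\psi}(\tau\theta)|\,d\theta\le C\mathcal M\nu_2(x_N)\le C.$$

Also $|\widehat{Q\psi}(\xi)|\le C/|\xi|$ by (3.1). Therefore $\int_{|\xi|<r}|\widehat{Q\psi}|^2\le Cr^{d-1}$ for $r\le1$. A smooth frequency cutoff at radius $r$ thus splits $Q\psi$ into two parts. One is uniformly small in $L^2$ when $r$ is small. By (3.1), the other is bounded in $L^1\cap L^2$ for fixed $r$.

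Apply (PD) to $g_N$. Translating one profile or adding a zero profile, we may assume $y_N^0=0$. By the splitting just described, the remainders contribute nothing to (4.6) as $l\to\infty$. If $q^j$ is the weak limit of $(Q\psi)(\cdot+y_N^j)$, then

$$\langle T\psi,\psi\rangle=\sum_{j\ge0}\langle g^j,q^j\rangle.\tag{4.7}$$

The value $g_N(y)$ is the mean of $V_N$ over the ball of radius $Z\rho(y)$ about $y$. Since $\mathcal M1_O(x_N)\to0$, we have $Z\rho\to0$ locally uniformly. So $g^0=q^0=T\psi$, and the term $j=0$ equals $\|T\psi\|_2^2$.

*Step 2. Distant profiles have small gradients.* Fix $j\ge1$ and put $x_N^j=x_N+hy_N^j$. If $Z\rho(y_N^j)\to\infty$, then $g^j=0$, because $|g_N|\le C(Z\rho)^{1-d}\|V_N\|_{d/(d-1)}$.

Otherwise $Z\rho(\cdot+y_N^j)$ converges locally uniformly, and $V_N(\cdot+y_N^j)\to V^j$ in $L^1_{\rm loc}$. Then $g^j$ is the corresponding mean of $V^j$, so $\|g^j\|_2\le2\|V^j\|_2$. Moreover $x_N^j$ lies within a bounded multiple of $h$ of a point outside $O$. Hence

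$$E(x_N^j+h\,\cdot)\to0\quad\text{in }L^1_{\rm loc}.\tag{4.8}$$

Choose a scale $\ell$ with $\ell\le|x_N^j-x_N|<2\ell$, so that $\ell/h\to\infty$. Let $0<\delta<1$. Take a smooth $\chi(t)\in[0,1]$ supported in $\delta/2\le|t|\le5$ and equal to one for $\delta\le|t|\le4$.

Suppose $|x-x_N^j|=O(h)$. The directions with $|\theta\cdot(x-x_N)|<2\delta\ell$ have measure at most $C\delta$. For any other direction and any $s$, either $\chi((s-\theta\cdot x)/\ell)=1$, or $|s-\theta\cdot x_N|\ge\delta\ell$. In the latter case the factor $\psi_\theta'$ in (3.6) is $o(1)$. Thus

$$|\nabla(\zeta P(a\Psi))(x)|\le C\big(\delta+W_\ell^\chi(x)+E(x)\big)+o(1).\tag{4.9}$$

If $\ell$ stays bounded below, use $W_\ell^\chi\le2E/(\delta\ell)$ and (4.8), and let $\delta\to0$. This gives $\nabla V^j=0$, so $V^j=g^j=0$.

Let $\mathcal J$ be the set of remaining indices $j\ge1$, for which $\ell\to0$. For these, $V^j=q^j$. The scales $\ell$ produce a blow-up in $\mathcal A$, with measures $\mu_\theta'$, say. By Lemma 4.1 and (4.4),

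$$e^{\ell^2\Delta}W_\ell^\chi(x)\to\int_S\!\int\chi\,d\mu_\theta'\,d\theta\le Cw,$$

uniformly for $|x-x_N|\le3\ell$. By (4.8) and the density of the $\chi_k$, the function $(W_\ell^\chi-e^{\ell^2\Delta}W_\ell^\chi)(x_N^j+h\,\cdot)$ tends to zero in $L^1_{\rm loc}$. So (4.9) yields $\|\nabla q^j\|_\infty\le Cw$.

By (3.1) and the separation of the $y_N^j$, we have $\sum_{j\in\mathcal J}\|\nabla q^j\|_1\le C$. Together with (4.7), this proves

$$\langle(T-T^2)\psi,\psi\rangle\le2\sum_{j\in\mathcal J}\|q^j\|_2^2,\qquad\sum_{j\in\mathcal J}\|\nabla q^j\|_2^2\le Cw.\tag{4.10}$$

In particular, the frequencies $|\xi|\ge K$ contribute at most $CwK^{-2}$.

*Step 3. The frequencies $|\xi|<K$.* For finitely many $j\in\mathcal J$, take $\phi^j\in\mathcal S_0$ with spectrum in $\{|\xi|<K\}$. Put $\Phi=Z^{-1}\sum_j\phi^j(\cdot-y_N^j)$. Since $x_N^j-x_N\to0$, the symmetry of $Q$ gives

$$\sum_j\langle q^j,\phi^j\rangle=\lim\langle\psi,Z(\zeta P(a\Phi))\rangle.$$

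By (3.6), the modulus of this number is at most

$$\limsup\int|\Theta(y)|\int_S\!\int\sum_j\big|(\phi_\theta^j)'(\theta\cdot(y-y_N^j)+t)\big|\,\tilde m\,dt\,d\theta\,dy.\tag{4.11}$$

We may assume that the directions of all differences $y_N^j-y_N^k$ converge, including those with $k=0$. Then $|\theta\cdot(y_N^j-y_N^k)|\to\infty$ for almost every $\theta$. So the summands in (4.11), as functions of $t$, move away from each other and from the origin.

Put $A(\theta)=\max_j\|(\phi_\theta^j)'\|_\infty$, and let $\chi\in C_c(\mathbb R)$ take values in $[0,1]$. For each $y$ and almost every $\theta$, the sum is at most $A(\theta)(1-\chi(t))+o(1)$, uniformly in $t$. Use $\int\tilde m\,dt\le1$, dominated convergence and Lemma 4.1, and then let $\chi\uparrow1$. It follows that (4.11) is at most $C\kappa\int_SA\,d\theta$. By (3.4) and the Cauchy–Schwarz inequality,

$$\int_SA\,d\theta\le CK^{(d+2)/2}\Big(\sum_j\|\phi^j\|_2^2\Big)^{1/2}.$$

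Here $C$ does not depend on the $\phi^j$ or on their number. By duality, $\sum_{j\in\mathcal J}\int_{|\xi|<K}|\hat q^j|^2\le C\kappa^2K^{d+2}$. With (4.10), this proves (4.5). $\square$

We can now reach the contradiction. Let $C=C_{\psi_0}$. Choose $K$ with $2CK^{-2}\le1/8$, and then $\eta$ with $C\eta K^{d+2}\le1/8$. If $w>0$, there is an operator $(1-\kappa)I\in\mathcal A$ with $w/2<\kappa\le\eta$. For this operator (4.5) gives

$$\kappa/2\le\kappa(1-\kappa)\le C(\kappa^2K^{d+2}+2\kappa K^{-2})\le\kappa/4,$$

which is impossible. Hence $w=0$.

Now let $T$ be a blow-up at the scales $h_N$. Since $c_\infty(T)I\in\mathcal A$, we have $\kappa=0$, and (4.5) gives $T=T^2$. On almost every line through the origin, the symbol (4.1) is continuous, takes only the values $0$ and $1$, and equals $1$ at $\tau=0$. So $T=I$, contrary to (4.3). Thus (A.1)–(A.4) are incompatible. This has the following uniform version.

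**THEOREM 4.3.** *Let $d\ge2$. There is $c_*>0$, depending only on $\Omega$, $a$ and $\Lambda$, such that (A.1)–(A.3) imply*

$$\liminf_{N\to\infty}\int X_N(a1_H)\,dH\ge c_*.$$

*Proof.* The negative part of $X_N(a1_H)$ tends to zero boundedly, so we may replace $X_N$ by $|X_N|$. Let $\{g_i\}\subset C_c^\infty(\Omega)$ be dense in $W_0^{1,1}(\Omega)$. If no $c_*$ exists, then for each $k$ there is a space satisfying (A.1) and (A.2) for which $\int|X(a1_H)|\,dH<1/k$ and $\|Pg_i-g_i\|_{W^{1,1}}<1/k$ for $i\le k$. This sequence of spaces satisfies (A.3) by stability, and a subsequence satisfies (A.4). $\square$

**THEOREM 4.4.** *Let $d\ge2$ and $\alpha,\beta>0$, and assume (A.1) and (A.2). Then (1.2) fails for some $z\in L^\infty(\Omega)$.*

*Proof.* Suppose that (1.2) holds for all bounded $z$. Since $\frac12\|v-u^*\|_2^2\le f(v)-f(u^*)$, each corresponding minimizer satisfies (2.2). By Lemma 2.1, $X_N(u^*)\to0$. The first part of Lemma 2.2 then gives (A.3), which extends to $W_0^{1,1}$ by stability. For the minimizers $a1_H+g$ of that lemma,

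$$|X_N(a1_H)-X_N(a1_H+g)|\le\|\nabla(P_Ng-g)\|_1\to0.$$

So (A.4) holds as well, a contradiction. $\square$

If convergence is required on all of $BV$, stability need not be assumed, and $\beta=0$ is allowed.

**COROLLARY 4.5.** *Let $d\ge2$ and $\beta\ge0$. For every sequence of finite dimensional subspaces of $BV(\Omega)\cap L^\infty(\Omega)$, (2.2) fails for some $u\in BV(\Omega)$. In particular, for every orthonormal basis consisting of bounded $BV$ functions, the expansion of some $BV$ function fails to converge strictly.*

*Proof.* Suppose that (2.2) holds for all $u\in BV$. We first reduce to (A.1). For a probability density $\varphi\in C_c^\infty(\Omega)$, put

$$S_\delta v(x)=\int v((1-\delta)x+\delta y)\varphi(y)\,dy.$$

For bounded $v\in BV$, the function $S_\delta v$ is Lipschitz, tends to $v$ in $L^d$ as $\delta\to0$, and satisfies $J(S_\delta v)\le(1-\delta)^{-d}J(v)$.

Let $P_N'$ be the projection onto $S_\delta\mathcal U^N$. Since $BV\subset L^{d/(d-1)}$, we have $P_N'u=S_\delta v$, where $v\in\mathcal U^N$ tends to $P_Nu$ as $\delta\to0$, uniformly for $\|u\|_{BV}\le1$. So we can choose $\delta=\delta_N$ such that both $\|P_N'u-P_Nu\|_1$ and $J(P_N'u)-J(P_Nu)$ are at most $(1+\|u\|_{BV})/N$. By lower semicontinuity, the $P_N'$ satisfy (2.2).

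The uniform boundedness principle now gives (A.2), and Lemma 2.1 gives (A.3) and (A.4). This is a contradiction. $\square$

**Remark 1.** Theorem 4.4 concerns the projections of $u^*$, and does not say that the discrete minimizers diverge. They converge whenever $\operatorname{dist}_{H^1}(g,\mathcal U^N)\to0$ for all $g\in C^\infty(\overline\Omega)$, as one sees by comparison with $S_\delta u^*$.

## 5. Convergence for unstable spaces.

In this section $\Omega=(0,\pi)^d$. We identify functions with their even $2\pi$-periodic extensions to the torus $\mathbb T$. The blur $A=e^{h^2\Delta}$ satisfies $J(Au)\le J(u)$ by Jensen's inequality, but it is not a projection. We turn it into one by the classical dilation of a positive contraction (see Halmos [11]), storing the defect $A-A^2$ in narrow spikes.

**LEMMA 5.1.** *Let $B:L^2(\Omega)\to\ell^1$ be a compact linear operator with*

$$\|Bu\|_{\ell^2}^2=\langle(A-A^2)u,u\rangle.\tag{5.1}$$

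*For every $\delta>0$ there is a finite dimensional $\mathcal U\subset C^\infty(\overline\Omega)$ whose projection satisfies*

$$\|Pu-Au\|_{W^{1,1}}\le C_0\|Bu\|_{\ell^1}+\delta\|u\|_\infty,\qquad u\in L^\infty(\Omega).\tag{5.2}$$

*Here $C_0$ is an absolute constant if $d=2$, and $C_0=0$ if $d\ge3$.*

*Proof.* Let $V$ be spanned by finitely many cosine eigenfunctions of $A$, with projection $\Pi$. By compactness we can fix $V$ so that $A(I-\Pi):L^2\to W^{1,1}$ and $B(I-\Pi):L^2\to\ell^1$ have norms as small as we wish.

Take $\sigma\in C_c^\infty(\mathbb R^d)$ with $\|\sigma\|_2=1$. Let $\sigma_1,\dots,\sigma_n$ be translates of $r^{-d/2}\sigma(x/r)$ with disjoint supports in $\Omega$. They are orthonormal, $\|\sigma_i\|_1\le Cr^{d/2}$, and $\|\sigma_i\|_{W^{1,1}}\le Cr^{d/2-1}$. Define

$$Uv=Av+\sum_{i\le n}(Bv)_i\,\sigma_i\quad(v\in V),\qquad\mathcal U=UV.$$

Let $r\to0$ and then $n\to\infty$. By (5.1), $U^*U\to A^2+(A-A^2)=A$ on $V$, where $A$ is invertible. Also $U^*u\to A\Pi u$, uniformly for $\|u\|_\infty\le1$. Hence

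$$Pu=U(U^*U)^{-1}U^*u=U\big(\Pi u+o(1)\|u\|_\infty\big).$$

The maps $U:V\to W^{1,1}$ are uniformly bounded, and $\|U\Pi u-A\Pi u\|_{W^{1,1}}\le Cr^{d/2-1}\|B\Pi u\|_{\ell^1}$. This gives (5.2). $\square$

In the plane, narrowing a normalized spike does not reduce its variation, so $Bu^*$ must be made small in $\ell^1$. For this we use elongated frame elements, an idea taken from the curvelets of Candès and Donoho [5].

**LEMMA 5.2.** *Let $d=2$ and $0<\epsilon<1$. There are $h\le\epsilon$ and an operator $B$ as in Lemma 5.1, depending only on $\epsilon$, such that*

$$\|Bu^*\|_{\ell^1}\le C(z,\alpha,\beta)\,\epsilon$$

*for all $z\in L^\infty(\Omega)$, $\alpha>0$ and $\beta\ge0$.*

*Proof. Step 1. Construction of $B$.* Write $e^{-|\xi|^2}-e^{-2|\xi|^2}=|\xi|^2b(\xi)^2$, where $b$ is a Schwartz function. Take $M\ge100$ equally spaced unit vectors $\theta_1,\dots,\theta_M$, and let $h\le\min(\epsilon,1/M)$.

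Fix smooth radial functions with $\omega^2+\tilde\omega^2=1$, where $\omega=1$ for $|\xi|\le1$ and $\omega=0$ for $|\xi|\ge2$. Fix $\Gamma\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\Gamma(t-l)^2=1$. Define kernels by

$$\hat K_0=b\,\omega(\xi/\epsilon),\qquad\hat K_l=b\,\tilde\omega(\xi/\epsilon)\,\Gamma\Big(\frac M{2\pi}\angle(\xi,\theta_l)\Big),\quad1\le l\le M,$$

where the angle is signed. Write $K^h=h^{-2}K(\cdot/h)$. Fix $\varphi\in C_c^\infty(\mathbb R^2)$ with $\sum_{k\in\mathbb Z^2}\varphi(x+2\pi k)^2=1/4$, and put $f_l=h\varphi\,(K_l^h*Du)$. By Parseval's identity,

$$\sum_{l=0}^M\|f_l\|_{L^2(\mathbb R^2)}^2=\langle(A-A^2)u,u\rangle.$$

There is a real linear isometry $\mathcal F:L^2(\mathbb R^2;\mathbb C^2)\to\ell^2$ with $\|\mathcal Fg\|_{\ell^1}\le C\|g\|_{W^{3,1}}$. To obtain it, multiply by integer translates of a smooth window whose squares sum to one, and take the real and imaginary parts of the Fourier coefficients of each piece.

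Let $L_0=\epsilon^{-1}I$. For $l\ge1$, let $L_l$ fix $\theta_l$ and multiply $\theta_l^\perp$ by $M$. Let $Bu$ list the sequences $\mathcal F\big(h(\det L_l)^{1/2}f_l(hL_l\,\cdot)\big)$, $0\le l\le M$. Then (5.1) holds, and $B$ is compact into $\ell^1$ because the kernels are smooth. Since $h\|L_l\|\le1$,

$$\|Bu\|_{\ell^1}\le C\sum_{l=0}^M(\det L_l)^{-1/2}\sum_{|\gamma|\le3}\|K_{l\gamma}^h*Du\|_{L^1(\mathbb T)},\qquad K_{l\gamma}=(L_l\nabla)^\gamma K_l.\tag{5.3}$$

The functions $\hat K_l(L_l^{-1}\xi)$ are bounded in the Schwartz class, uniformly in $\epsilon$ for $l=0$, and uniformly in $M$ for $l\ge1$ and fixed $\epsilon$. Hence $\|K_{0\gamma}\|_1\le C$ and $\|K_{l\gamma}\|_1\le C_\epsilon$. The term $l=0$ in (5.3) is therefore at most $C\epsilon|Du|(\mathbb T)$.

*Step 2. The derivative of a minimizer has locally one direction.* Let $u=u^*$. Truncation shows that $\|u\|_\infty\le\|z\|_\infty$. Let $\kappa$ be the probability density proportional to $(1+|x|)^{-4}$. From $f(u)\le f(\kappa^h*u)$ we get

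$$\alpha\big(J(u)-J(\kappa^h*u)\big)\le2\|z\|_\infty\|u-\kappa^h*u\|_1\le C(z,\alpha,\beta)\,h.$$

Write $\mu=(Du,\beta\,dx)=\nu|\mu|$, and choose unit vectors $n(x)$ with $\kappa^h*\mu=n\,|\kappa^h*\mu|$. Then

$$\frac12\int_{\mathbb T}\int\kappa^h(x-y)|n(x)-\nu(y)|^2\,|\mu|(dy)\,dx=4\big(J(u)-J(\kappa^h*u)\big).$$

Choose measurably a unit vector $v(x)\in\mathbb R^2$ with $(v(x),0)\perp n(x)$. Define

$$\Xi(x)=\int\kappa^h(x-y)\,|v(x)\cdot Du|(dy).$$

Since $|v(x)\cdot Du|\le|n(x)-\nu|\,|\mu|$, the Cauchy–Schwarz inequality gives

$$\|\Xi\|_{L^1(\mathbb T)}\le C(z,\alpha,\beta)\,h^{1/2}.\tag{5.4}$$

*Step 3. Few directions contribute.* Let $\lambda_l$ be the restriction of $|Du|$ to the set where $|\theta_l^\perp\cdot dDu/d|Du||\le40/M$. Then $\sum_l\lambda_l\le C|Du|$. We claim that for $l\ge1$,

$$|K_{l\gamma}^h*Du|(x)\le(|K_{l\gamma}^h|*\lambda_l)(x)+C_{\epsilon,M}\,\Xi(x).\tag{5.5}$$

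Fix $x$ and put $v=v(x)$. If $|v\cdot\theta_l|\ge20/M$, then $|v\cdot\xi|\ge|\xi|/M$ on the support of $\hat K_l$. So $K_{l\gamma}^h*Du=G^h*(v\cdot Du)$, where $\hat G=\hat K_{l\gamma}\,\xi/(v\cdot\xi)$ and $|G|\le C_{\epsilon,M}\kappa$. If $|v\cdot\theta_l|<20/M$, then $v$ is within $30/M$ of $\pm\theta_l^\perp$. So $|Du|\le\lambda_l+M|v\cdot Du|$, and we use $|K_{l\gamma}|\le C_{\epsilon,M}\kappa$. This proves (5.5).

Combining (5.3)–(5.5),

$$\|Bu^*\|_{\ell^1}\le C(z,\alpha,\beta)\big(\epsilon+C_\epsilon M^{-1/2}+C_{\epsilon,M}h^{1/2}\big).$$

Choose $M$ and then $h$ so that the last two terms are at most $\epsilon$. $\square$

**THEOREM 5.3.** *Let $\Omega=(0,\pi)^d$, $d\ge2$. There are finite dimensional spaces $\mathcal U^N\subset C^\infty(\overline\Omega)$ such that (1.2) holds for all $z\in L^\infty(\Omega)$, $\alpha>0$ and $\beta\ge0$. If $d\ge3$, they also satisfy (2.2) for every bounded $u\in BV(\Omega)$.*

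*Proof.* If $d=2$, take $h$ and $B$ from Lemma 5.2 with $\epsilon=1/(N+1)$, and let $u=u^*$. If $d\ge3$, take $h=1/N$, let $Bu$ list the cosine coefficients of $(A-A^2)^{1/2}u$, and let $u$ be any bounded $BV$ function. Let $\mathcal U^N$ be given by Lemma 5.1 with $\delta=1/N$.

In both cases $\|P_Nu-Au\|_{W^{1,1}}\to0$. Since $Au\to u$ in $L^1$ and $J(Au)\le J(u)$, lower semicontinuity gives (2.2). Finally,

$$\|u-P_Nu\|_2^2=\langle u-P_Nu,u\rangle\le\|u\|_\infty\|u-P_Nu\|_1\to0,$$

so $f(P_Nu)\to f(u)$. $\square$

**Remark 2.** By Theorem 4.4, these projections are not uniformly bounded on $BV$. Thus (A.2) cannot be removed from that theorem, and for $d\ge3$ the function in Corollary 4.5 cannot always be chosen bounded. The construction does not give nested spaces and is not intended for computation. We have not determined whether, for $d=2$, some sequence of spaces satisfies (2.2) for all bounded $BV$ functions.
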